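\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}

\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Reg}{Regret}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal Adaptive Regret of Convex and Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the adaptive regret of online convex optimization with smooth and nonnegative losses. Let $L_r^s$ be the loss of the best fixed decision on $[r,s]$. We give an algorithm whose regret on every interval is $O(\sqrt{L_r^s\log(L_1^s/L_r^s)}+\log L_1^s)$, so the logarithm of a ratio replaces the product $\log L_1^s\cdot\log L_r^s$ of earlier fully problem-dependent bounds. The algorithm queries one gradient per round and needs neither the horizon nor the Lipschitz and smoothness constants. We prove that both terms are necessary, for all sizes of $L_r^s$ and $L_1^s$, for any algorithm with $O(\sqrt T)$ static regret. Our leading constant is optimal up to a factor arbitrarily close to one, and the same analysis gives the sharp constant of strongly adaptive regret for Lipschitz losses. The upper bounds extend to moving comparators and to gradient variation.
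\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a learner picks a point $w_t$ from a convex set $\W$ in round $t$, and then pays $f_t(w_t)$ for a convex function $f_t$ chosen by the environment \citep{Zin03}. The static regret compares its total loss with that of one fixed decision. When the environment changes, no fixed decision need be good for long. Adaptive regret \citep{HS07,DGS15} therefore asks that
\[
\Reg([r,s])=\sum_{t=r}^s f_t(w_t)-L_r^s,\qquad\text{where } L_r^s=\min_{w\in\W}\sum_{t=r}^s f_t(w),
\]
be small on all intervals $[r,s]$ at once.

For smooth and nonnegative functions, static regret $O(1+\sqrt{L_1^T})$ is attainable \citep{SST10}. \citet{ZLZ19} carried this small-loss behavior over to intervals. Their main theorem gives\footnote{In Sections 1 and 2, $O(\cdot)$ treats the diameter $D$, the Lipschitz constant $G$ and the smoothness $H$ as constants, and $\log x$ stands for $\ln(e+x)$.}
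\begin{equation}\label{eq:old}
\Reg([r,s])=O\Big(\sqrt{L_r^s\,\log L_1^s\cdot\log L_r^s}+\log L_1^s\cdot\log L_r^s\Big).
\end{equation}
The same product of logarithms appears in later fully problem-dependent bounds \citep{ZXZZ22,XWZZ26}. This paper finds the correct dependence.

Two features of the existing construction stand in the way.
\begin{itemize}
\item The interval is cut into about $\log L_r^s$ covering intervals, whose regrets are added by the Cauchy--Schwarz inequality.
\item The meta-algorithm pays $\log L_1^s$ to follow any expert, even one that has been running for most of the game.
\end{itemize}

We use no covering intervals. Our experts run gradient descent with fixed step sizes and are never restarted. They are merged one at a time, from the smallest step size to the largest, by a two-input rule that we call a gate. The bias of each gate depends on how many times its own scale fits into the data seen so far. The resulting algorithm, Cascade, has the following properties.
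\begin{enumerate}
\item On every interval (Theorem~\ref{thm:main}),
\begin{equation}\label{eq:new}
\Reg([r,s])=O\Big(\sqrt{L_r^s\,\log(L_1^s/L_r^s)}+\log L_1^s\Big).
\end{equation}
This improves the leading term of \eqref{eq:old} by at least $\sqrt{\log L_r^s}$. The gain is $\log L_r^s$ when $L_r^s$ is a constant fraction of $L_1^s$.
\item No algorithm with $O(\sqrt T)$ static regret improves the order of \eqref{eq:new} at any pair of sizes of $L_r^s$ and $L_1^s$ (Corollary~\ref{cor:opt}).
\item The leading term is $(1+O(\eps))D\sqrt{2HL_r^s\ln(L_1^s/L_r^s)}$, where $\eps$ is a free parameter. For Lipschitz losses and intervals of length $n$, it is $(1+O(\eps))GD\sqrt{n\ln(s/n)}$. In neither case can $1+O(\eps)$ be replaced by a constant below one (Corollary~\ref{cor:opt}).
\item One algorithm attains these bounds together with their analogue for gradient variation (Theorem~\ref{thm:variation}).
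\end{enumerate}

\section{Related Work}
\citet{HS07} introduced adaptive regret for OCO. \citet{DGS15} asked for bounds that scale with the interval length $n$ and obtained $O(\sqrt n\log s)$, which \citet{JOWW17} reduced to $O(\sqrt{n\log s})$. \citet{ZLY20} and \citet{Cut20} allowed the comparator to move inside the interval. In a study of heavy-tailed gradient noise, \citet{Agg26} obtained $O(\sqrt{n\log(T/n)})$ when $G$ and $T$ are known. He also showed, by a change of measure, that the noise term must carry a power of $\log(T/n)$ if the full-horizon rate is optimal. The ratio inside the logarithm is thus known for bounds in terms of length, up to constant factors.

For smooth functions, \citet{JOWW17} proved a bound with leading term $\sqrt{L_r^s}\log s$. \citet{ZLZ19} proved $\sqrt{L_r^s\log s\cdot\log n}$, asked whether the last factor can be removed, and then proved \eqref{eq:old}. \citet{ZXZZ22} reached the same rate with one gradient and one projection per round. The strongest fully problem-dependent result that we know is due to \citet{XWZZ26}:
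\begin{equation}\label{eq:xie}
O\Big(\min\Big\{\sqrt{\min\{V_r^s,L_r^s\}\log L_r^s\cdot\log L_1^T},\ \sqrt{n\log T}\Big\}\Big),
\end{equation}
where $V_r^s=\sum_{t=r+1}^s\sup_{w\in\W}\|\nabla f_t(w)-\nabla f_{t-1}(w)\|^2$ is the gradient variation \citep{Chi12}.

Another line of work bounds the regret by the gradient norms on the interval \citep{Cut20,JEQZ26}. The latter paper reports an overhead of $\sqrt{\log s}$, which under smoothness corresponds to a leading term $\sqrt{L_r^s\log s}$. That term has a single logarithm, but it grows with time even if no loss is incurred, and it remains on the whole horizon. The bound \eqref{eq:new} has neither drawback.

Our construction borrows several ideas. Two-expert rules that are nearly harmless with respect to one of their inputs go back to \citet{EKMW07}, \citet{KP11} and \citet{SNL14}. Chaining such rules across time scales is due to \citet{KP11} and \citet{DM19}, and \citet{ZJYY22} applied a chain to gradient descent with fixed step sizes. Our gate combines the Prod update \citep{CMS07}, its optimistic form \citep{WHL16}, and a shift in the spirit of Fixed-Share \citep{HW98}. Measuring time by the data follows \citet{ZLZ19}, and we handle the unknown scale by the clipping of \citet{Cut19}. For gradient variation we use the negative Bregman term as in \citet{YZZ24} and \citet{XWZZ26}, and function values as hints as in \citet{XZZ24}. What we add is a second-order gate that loses nothing in the leading constant, the data-dependent choice of its bias, and lower bounds that match the outcome.

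\section{Main Results}
We describe the experts, build Cascade from them, add gradient variation, and end with the lower bounds.

\subsection{Gradient Descent with a Fixed Step Size}
\begin{ass}\label{ass:domain}
The set $\W\subset\R^d$ is convex and compact, with diameter $D>0$.
\end{ass}
\begin{ass}\label{ass:lip}
Each $f_t$ is convex and differentiable, and $\|\nabla f_t(w)\|\le G$ on $\W$.
\end{ass}
\begin{ass}\label{ass:smooth}
Each $f_t$ is convex, nonnegative and $H$-smooth on $\R^d$.
\end{ass}
The learner knows $\W$, but not $G$, $H$ or the horizon. Assumption~\ref{ass:smooth} has two standard consequences \citep[see][Theorem 2.1.5]{Nes04}: for all $w$ and $u$,
\begin{align}
\|\nabla f_t(w)\|^2&\le 2Hf_t(w),\label{eq:self}\\
f_t(w)-f_t(u)&\le\langle\nabla f_t(w),w-u\rangle-\tfrac1{2H}\|\nabla f_t(w)-\nabla f_t(u)\|^2.\label{eq:bregman}
\end{align}
\citet{ZLZ19} assume $f_t\le1$ on $\W$ and rely on \eqref{eq:self} with $4H$ in place of $2H$. These two conditions imply Assumption~\ref{ass:lip} with $G=2\sqrt H$. Our small-loss bound uses smoothness only through \eqref{eq:self} on $\W$, so it covers their setting after $H$ is doubled.

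We allow a sequence of comparators $u=(u_r,\dots,u_s)$ in $\W$ on $I=[r,s]$, and write
\[
R_I(u)=\sum_{t\in I}\big[f_t(w_t)-f_t(u_t)\big],\qquad L_I(u)=\sum_{t\in I}f_t(u_t),\qquad P=P_I=\sum_{t=r+1}^s\|u_t-u_{t-1}\|.
\]
Let $g_t=\nabla f_t(w_t)$, $\ln_+x=\ln\max\{x,1\}$ and $[x]_0^\Lambda=\min\{\max\{x,0\},\Lambda\}$.

An expert is optimistic gradient descent \citep{Chi12,RS13} with a fixed step size $\gamma$ and a state $v_t\in\W$. Given a convex differentiable hint $h_t$, it predicts $\hat w_t$, receives a vector $\hat g_t$, and updates:
\begin{equation}\label{eq:expert}
\hat w_t=\argmin_{w\in\W}\Big\{h_t(w)+\frac{\|w-v_t\|^2}{2\gamma}\Big\},\qquad v_{t+1}=\Pi_\W[v_t-\gamma\hat g_t].
\end{equation}
For $h_t=0$ this is online gradient descent, which is all that the small-loss bound needs. For linear $h_t$ the first step is a projection. The following guarantee is standard.

\begin{lemma}\label{lem:expert}
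Under Assumption~\ref{ass:domain}, on any interval $J$ during which the expert runs, and for any comparators,
\[
\sum_{t\in J}\langle\hat g_t,\hat w_t-u_t\rangle\le\frac{D^2+2DP_J}{2\gamma}+\frac\gamma2\sum_{t\in J}\|\hat g_t-\nabla h_t(\hat w_t)\|^2 .
\]
\end{lemma}

\subsection{An Optimal Strongly Adaptive Algorithm}
Cascade consists of the experts above, a set of active levels, and one gate per level. Its parameters are $\eps\in(0,1/4]$ and an arbitrarily small $\delta>0$. Enlarging $G$ if necessary, we assume $\delta\le G$.

\subsubsection{The Procedure}
Round $t$ uses a hint $h_t$, known before the decision, and a surrogate loss $\ell_t$, known after it. Both are convex and differentiable. Let $\Delta_t=\ell_t-h_t$ and let $w_{t,k}$ be the prediction of the expert at level $k$. After the round we take a number $\sigma_t$ such that, for all active levels $j$ and $k$,
\begin{equation}\label{eq:sigma}
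\|\nabla\Delta_t(w_{t,k})\|\le\sigma_t,\qquad|\Delta_t(w_{t,j})-\Delta_t(w_{t,k})|\le D\sigma_t .
\end{equation}
The basic choice is a \emph{plain round}:
\[
h_t=0,\qquad\ell_t=\langle g_t,\cdot\rangle,\qquad\sigma_t=\|g_t\|.
\]
For an interval $J$ put $S_J=\sum_{t\in J}\sigma_t^2$, and define
\[
S_t=\delta^2+S_{[1,t]},\qquad B_t=\max\{\delta,\sigma_1,\dots,\sigma_t\},\qquad\theta_t=\frac{B_{t-1}}{B_t},\qquad\bar\ell_t=h_t+\theta_t\Delta_t .
\]

Level $k\in\mathbb Z$ has scale $\lambda_k=(1+\eps)^k$, and its expert has step size $\gamma_k=\eps D/\lambda_k$. The level is \emph{active} in round $t$ if
\begin{equation}\label{eq:active}
B_{t-1}\le\eps\lambda_k\le2\sqrt{S_{t-1}} .
\end{equation}
Since $B_{t-1}^2\le S_{t-1}\le tB_{t-1}^2$, the active levels form a nonempty range $\{k_t,\dots,K_t\}$ of size $O(\eps^{-1}\ln(2t))$. Both ends of \eqref{eq:active} are nondecreasing in $t$, so each level is active during a single interval of rounds.

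The gate at level $k$ has a state $x_{t,k}$, and its bias and cap are
\begin{equation}\label{eq:beta}
\beta_{t,k}=\eps^3\left(\frac{\eps\lambda_k}{2\sqrt{S_{t-1}}}\right)^{1+\eps},\qquad\Lambda_{t,k}=\ln\Big(1+\frac1{\beta_{t,k}}\Big).
\end{equation}
It receives a distribution $p_{t,k+1}$ over expert predictions from the level above, and moves a fraction $q_{t,k}\in[0,1]$ of the mass to $w_{t,k}$. For a function $F$, the advantage of expert $k$ over this input is
\[
\adv_{t,k}(F)=\frac{\E_{p_{t,k+1}}F-F(w_{t,k})}{D\lambda_k}.
\]
Algorithm~\ref{alg:cascade} gives the details, with $\mathbf 1_w$ denoting the point mass at $w$. The expectations it needs are computed recursively along the levels. A plain round therefore costs one gradient, plus one projection and $O(d)$ operations per level.

\begin{algorithm}[t]
\caption{Cascade}\label{alg:cascade}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
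\STATE For each newly active level $k$, set $x_{t,k}=0$ and start its expert anywhere in $\W$
\STATE Compute the prediction $w_{t,k}$ of each active expert from $h_t$ by \eqref{eq:expert}
\STATE Set $p_{t,K_t+1}=\mathbf 1_{w_{t,K_t}}$
\FOR{$k=K_t$ {\bfseries down to} $k_t$}
\STATE Set $m_{t,k}=\adv_{t,k}(h_t)$ and $q_{t,k}=\beta_{t,k}\big(\exp([x_{t,k}+m_{t,k}]_0^{\Lambda_{t,k}})-1\big)$
\STATE Set $p_{t,k}=(1-q_{t,k})\,p_{t,k+1}+q_{t,k}\mathbf 1_{w_{t,k}}$
\ENDFOR
\STATE Play the mean $w_t$ of $p_{t,k_t}$, and obtain $\ell_t$ and $\sigma_t$
\STATE For each active $k$, set $y_{t,k}=\theta_t\adv_{t,k}(\Delta_t)$ and
$x_{t+1,k}=[x_{t,k}+m_{t,k}+\ln(1+y_{t,k})]_0^{\Lambda_{t,k}}$
\STATE Update each active expert $k$ by \eqref{eq:expert} with the vector $\nabla\bar\ell_t(w_{t,k})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $\bar\sigma_t=\theta_t\sigma_t$, so that $\bar\sigma_t\le B_{t-1}$. By \eqref{eq:sigma} and \eqref{eq:active}, every active level satisfies
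\begin{equation}\label{eq:small}
|y_{t,k}|\le\bar\sigma_t/\lambda_k\le\eps,\qquad\beta_{t,k}\le\eps^3 .
\end{equation}
In particular, the update of $x_{t,k}$ is well defined.

\subsubsection{Theoretical Guarantees}
We begin with a single gate and drop the index $k$. Let $\phi(y)=y-\ln(1+y)$.

\begin{lemma}\label{lem:gate}
If a level is active throughout $[a,b]$, its gate satisfies
\begin{align}
-\sum_{t=a}^bq_t(m_t+y_t)&\le1+\sum_{t=a}^b\beta_t\phi(y_t),\label{eq:gate1}\\
\sum_{t=a}^b(1-q_t)(m_t+y_t)&\le\Lambda_b+\sum_{t=a}^b(1+\beta_t)\phi(y_t).\label{eq:gate2}
\end{align}
\end{lemma}
\noindent\textbf{Remark:} In units of $D\lambda_k$, \eqref{eq:gate1} is the regret of the gate to its input, and \eqref{eq:gate2} is its regret to its own expert. To follow expert $k$ we pay \eqref{eq:gate2} once, and \eqref{eq:gate1} at every level $j<k$. The latter costs are proportional to $\lambda_j$ and to $\beta_{t,j}/\lambda_j$. The exponent $1+\eps$ in \eqref{eq:beta} is just large enough for the second series to converge geometrically, and this is the source of the sharp constant.

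\begin{lemma}\label{lem:level}
Under Assumption~\ref{ass:domain}, if level $k$ is active throughout $J=[a,b]$, then for any comparators
\[
\begin{split}
\sum_{t\in J}[\ell_t(w_t)-\ell_t(u_t)]\le{}&\frac{(1+\eps)D\lambda_k}2\ln_+\frac{S_{b-1}}{\lambda_k^2}+\frac{(1+8\eps)D}{2\lambda_k}\sum_{t\in J}\bar\sigma_t^2\\
&+\frac{\lambda_k(6D+P_J)}\eps+2D(B_b-B_{a-1}).
\end{split}
\]
\end{lemma}

The next theorem removes the requirement that one level be active on the whole interval.

\begin{thm}\label{thm:general}
Under Assumption~\ref{ass:domain}, for every interval $I=[r,s]$, all comparators, and every $\lambda\ge B_s/\eps$, Cascade satisfies
\[
\sum_{t\in I}[\ell_t(w_t)-\ell_t(u_t)]\le\frac{(1+8\eps)D}2\left(\lambda\ln_+\frac{S_s}{\lambda^2}+\frac{S_I}\lambda\right)+\frac{12\lambda(D+P)}{\eps^2}.
\]
\end{thm}

From now on, $C_\eps\ge1$ denotes a constant that depends only on $\eps$, is polynomial in $1/\eps$, and may change from line to line. For $X,Y\ge0$ and $\Gamma>0$, define
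\begin{align*}
\mathcal E(X,Y,\Gamma)&=\sqrt{D(D+P)X}+\Gamma\big(D+P+D\ln_+(Y/\Gamma^2)\big),\\
U_\eps(X,Y,\Gamma)&=(1+16\eps)D\sqrt{X\ln_+(Y/X)}+C_\eps\,\mathcal E(X,Y,\Gamma),
\end{align*}
where $X\ln_+(Y/X)=0$ at $X=0$. Optimizing $\lambda$ gives our main result.

\begin{thm}\label{thm:main}
Run Cascade with plain rounds. For every interval $I=[r,s]$, of length $n$, and all comparators, the following hold.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{ass:domain} and \ref{ass:lip}, $R_I(u)\le U_\eps(G^2n,\,G^2s,\,G)$.
\item[(ii)] Under Assumptions~\ref{ass:domain}, \ref{ass:lip} and \ref{ass:smooth}, $R_I(u)\le U_\eps\big(2HL_I(u),\,2HL_1^s,\,G+HD\big)$.
\end{enumerate}
In particular, in case (ii), with $\Gamma=G+HD$,
\[
\Reg([r,s])\le(1+16\eps)D\sqrt{2HL_r^s\ln\frac{L_1^s}{L_r^s}}+C_\eps D\left(\sqrt{HL_r^s}+\Gamma+\Gamma\ln_+\frac{HL_1^s}{\Gamma^2}\right).
\]
\end{thm}
\noindent\textbf{Remark:} First, $\eps=1/4$ gives \eqref{eq:new}. On every prefix $[1,s]$ the regret is $O(1+\sqrt{L_1^s})$, so adapting to all intervals costs only a constant factor in static regret. Second, the logarithm contains the loss of the best decision on $[1,s]$. In the formal version of \eqref{eq:old}, it contains the loss on $[1,s]$ of the comparator chosen for $[r,s]$, which can be much larger. Third, the path length $P$ does not multiply any logarithm.

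\subsection{Gradient Variation}
To benefit from slowly changing functions, we add \emph{optimistic rounds}. We fix one of two kinds for the whole run.
\begin{itemize}
\item \emph{Gradient hints:} $h_t=\langle g_{t-1},\cdot\rangle$, $\ell_t=\langle g_t,\cdot\rangle$ and $\sigma_t=\|g_t-g_{t-1}\|$. One gradient per round is still enough.
\item \emph{Function hints:} $h_t=f_{t-1}$, $\ell_t=f_t$, and $\sigma_t$ is the least number satisfying \eqref{eq:sigma}. Each expert then takes a proximal step on $f_{t-1}$, and we evaluate both functions and their gradients at its prediction. By the mean value theorem, $\sigma_t\le\sup_{w\in\W}\|\nabla f_t(w)-\nabla f_{t-1}(w)\|$.
\end{itemize}
Poor hints could spoil Theorem~\ref{thm:main}, so we ration them with a counter that starts at $Z_0=0$. Round $t$ is optimistic if $Z_{t-1}<0$ and plain otherwise, and
\begin{equation}\label{eq:balance}
Z_t=\begin{cases}Z_{t-1}+\sigma_t^2&\text{after an optimistic round,}\\ Z_{t-1}-\eps\sigma_t^2&\text{after a plain round.}\end{cases}
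\end{equation}

\begin{thm}\label{thm:variation}
Run Cascade with the rule \eqref{eq:balance}. For either kind of hint, Theorem~\ref{thm:main} still holds. In addition, for every interval $I=[r,s]$ and all comparators, the following hold.
\begin{enumerate}
\item[(i)] With gradient hints, under Assumptions~\ref{ass:domain}, \ref{ass:lip} and \ref{ass:smooth},
\[
R_I(u)\le C_\eps U_\eps(V_r^s,\,Y,\,G+HD),\quad\text{where }Y=\min\{G^2(r-1),\,2HL_1^{r-1}\}\text{ and }L_1^0=0 .
\]
\item[(ii)] With function hints, under Assumptions~\ref{ass:domain} and \ref{ass:lip}, $R_I(u)\le C_\eps U_\eps(V_r^s,\,V_1^s,\,G)$.
\end{enumerate}
\end{thm}
\noindent\textbf{Remark:} Let $X=\min\{V_r^s,L_r^s\}$. With one gradient per round, the regret is $O(\sqrt{X\log(L_1^s/X)}+\log L_1^s)$. By Theorem~\ref{thm:main}(i) and the trivial bound $GDn$, it is also $O(\sqrt{n\log(s/n)})$. Every branch of \eqref{eq:xie} is therefore improved. With function hints, a single algorithm attains both \eqref{eq:new} and $O(\sqrt{V_r^s\log(V_1^s/V_r^s)}+\log V_1^s)$.

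\subsection{Lower Bounds}
Fix $G,H>0$ and any $\W$ satisfying Assumption~\ref{ass:domain}. Choose $w^0,w^1\in\W$ at distance $D$, and let $z(w)=\langle w-w^0,w^1-w^0\rangle/D^2$. The Cauchy--Schwarz inequality gives $z\le1$ and $1-z\le1$ on $\W$, so $z(\W)=[0,1]$. Let
\[
\psi(x)=\begin{cases}\frac H2\max\{x+G/H,0\}^2,&x\le0,\\ \frac{G^2}{2H}+Gx,&x\ge0,\end{cases}\qquad M=\frac{\min\{HD^2,GD\}}2 .
\]
We use two pairs of functions, all of which satisfy Assumptions~\ref{ass:lip} and \ref{ass:smooth}:
\[
\mathcal F_{\rm lin}=\{\psi(Dz),\ \psi(D(1-z))\},\qquad\mathcal F_{\rm sq}=\{Mz^2,\ M(1-z)^2\}.
\]
The algorithm below may know every parameter. If it is randomized, regret means expected regret on a fixed sequence.

\begin{thm}\label{thm:lower}
Let $\rho\ge1$ and consider any online algorithm.
\begin{enumerate}
\item[(i)] Suppose $\Reg([1,T])\le\rho GD$ on all sequences from $\mathcal F_{\rm lin}$. Let $\eta\in(0,1)$ and $n\le T$, and suppose that $\kappa=\ln\frac T{\rho\sqrt n}$ satisfies $160/\eta^3\le\kappa\le\eta n/4$. Then, on some such sequence, some interval of length $n$ has regret at least $(1-\eta)GD\sqrt{2n\kappa}$.
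\item[(ii)] Suppose $\Reg([1,T])\le\rho M$ on all sequences from $\mathcal F_{\rm sq}$, and $T\ge64\rho$. Then, on some such sequence, some interval with $L_r^s=V_r^s=0$ has regret at least $\frac M{16}\lfloor\log_2\frac T{32\rho}\rfloor$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:opt}
(i) Fix $G,H,D,A>0$. There are $c,Y_0>0$ such that the following holds for every algorithm with $\Reg([1,T])\le A\sqrt T$ for all $T$ under Assumptions~\ref{ass:domain}--\ref{ass:smooth}. For all $Y\ge Y_0$ and $0\le X\le Y$, there are a sequence satisfying these assumptions and an interval $[r,s]$ with
\[
\max\{L_r^s,V_r^s\}\le X,\quad\max\{L_1^s,V_1^s\}\le Y,\quad\Reg([r,s])\ge c\Big(\sqrt{X\ln(eY/X)}+\ln Y\Big).
\]
(ii) In $U_\eps$, replace $1+16\eps$ by any constant $c'\in(0,1)$, and $C_\eps$ by any finite constant. Then no algorithm satisfies Theorem~\ref{thm:main}(i). If $c'\sqrt{1+2HD/G}<1$, no algorithm satisfies Theorem~\ref{thm:main}(ii).
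\end{cor}
\noindent\textbf{Remark:} Some condition on the static regret is needed in part (i), because gradient descent tuned to one scale pays no logarithm at that scale. Part (ii) shows that $\sqrt2$ is the best universal coefficient of $D\sqrt{HL_r^s\ln(L_1^s/L_r^s)}$. We do not claim that it is the best coefficient for each fixed value of $HD/G$.

\section{Analysis}
This section proves the results in the order stated. The routine proofs of Lemmas~\ref{lem:expert} and \ref{lem:tune} are in the appendices.

\subsection{Proof of Lemma~\ref{lem:gate}}
The bias $\beta_t$ is nonincreasing, so $\Lambda_t$ is nondecreasing and $x_t,x_{t+1}\in[0,\Lambda_t]$. Define, on the whole real line,
\[
\omega_t(x)=\beta_t\exp([x]_0^{\Lambda_t}),\qquad\Phi_t(x)=\int_0^x(\omega_t(v)-\beta_t)\,dv,\qquad\Psi_t(x)=\Phi_t(x)-x .
\]
The derivative $\Phi_t'$ is nondecreasing. It equals $0$ on $(-\infty,0]$ and $1$ on $[\Lambda_t,\infty)$. Hence $\Phi_t$ is convex, and clipping the argument to $[0,\Lambda_t]$ increases neither $\Phi_t$ nor $\Psi_t$. On $[0,\Lambda_t]$ we have $\Phi_t(x)=\beta_t(e^x-1-x)$, so
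\begin{equation}\label{eq:phi}
0\le\Phi_{t+1}(x)\le\Phi_t(x)\le\min\{1,x\}\qquad\text{for }x\in[0,\Lambda_t].
\end{equation}

Let $x'=x_t+m_t$, $\tau=\ln(1+y_t)$ and $x''=x'+\tau$. Then $q_t=\Phi_t'(x')$, and convexity gives
\[
\Phi_t(x')-\Phi_t(x_t)\le q_tm_t .
\]
The function $\ln\omega_t$ is $1$-Lipschitz. Thus $\omega_t(x'+v)\le\omega_t(x')e^v$ for $v\ge0$, and the reverse inequality holds for $v\le0$. For either sign of $\tau$, integration gives $\int_0^\tau\omega_t(x'+v)\,dv\le\omega_t(x')(e^\tau-1)=(q_t+\beta_t)y_t$. Therefore
\[
\Phi_t(x'')-\Phi_t(x')\le(q_t+\beta_t)y_t-\beta_t\tau=q_ty_t+\beta_t\phi(y_t).
\]
Add the last two displays. Since $x_{t+1}=[x'']_0^{\Lambda_t}$ and $x''-x_t=m_t+y_t-\phi(y_t)$, we obtain
\begin{align*}
\Phi_t(x_{t+1})-\Phi_t(x_t)&\le q_t(m_t+y_t)+\beta_t\phi(y_t),\\
\Psi_t(x_{t+1})-\Psi_t(x_t)&\le-(1-q_t)(m_t+y_t)+(1+\beta_t)\phi(y_t).
\end{align*}
Sum over $t\in[a,b]$. By \eqref{eq:phi}, the left sides of the first line sum to at least $\Phi_b(x_{b+1})-\Phi_a(x_a)\ge-1$. Those of the second line sum to at least $\Psi_b(x_{b+1})-\Psi_a(x_a)\ge-\Lambda_b$. Rearranging proves \eqref{eq:gate1} and \eqref{eq:gate2}.

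\subsection{Proof of Lemma~\ref{lem:level}}
We have $\ell_t=\bar\ell_t+(1-\theta_t)\Delta_t$ and $(1-\theta_t)\sigma_t\le B_t-B_{t-1}$. Convexity of $\ell_t$ and \eqref{eq:sigma} give
\begin{align}
\ell_t(w_t)-\ell_t(u_t)&\le\E_{p_{t,k_t}}\ell_t-\ell_t(w_{t,k})+\langle\nabla\ell_t(w_{t,k}),w_{t,k}-u_t\rangle\notag\\
&\le\E_{p_{t,k_t}}\bar\ell_t-\bar\ell_t(w_{t,k})+\langle\nabla\bar\ell_t(w_{t,k}),w_{t,k}-u_t\rangle+2D(B_t-B_{t-1}).\label{eq:split}
\end{align}
Let $\bar S=\sum_{t\in J}\bar\sigma_t^2$. By Lemma~\ref{lem:expert} with $\gamma=\eps D/\lambda_k$, the inner products in \eqref{eq:split} sum to at most
\begin{equation}\label{eq:cost0}
\frac{\lambda_k(D+2P_J)}{2\eps}+\frac{\eps D\bar S}{2\lambda_k}.
\end{equation}

Because $m_{t,j}+y_{t,j}=\adv_{t,j}(\bar\ell_t)$, the definition of $p_{t,j}$ gives
\begin{align*}
\E_{p_{t,j}}\bar\ell_t-\E_{p_{t,j+1}}\bar\ell_t&=-D\lambda_jq_{t,j}(m_{t,j}+y_{t,j}),\\
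\E_{p_{t,j}}\bar\ell_t-\bar\ell_t(w_{t,j})&=D\lambda_j(1-q_{t,j})(m_{t,j}+y_{t,j}).
\end{align*}
Using the first identity for $k_t\le j<k$ and the second for $j=k$, we get
\begin{equation}\label{eq:chain}
\E_{p_{t,k_t}}\bar\ell_t-\bar\ell_t(w_{t,k})=D\lambda_k(1-q_{t,k})(m_{t,k}+y_{t,k})-\sum_{j=k_t}^{k-1}D\lambda_jq_{t,j}(m_{t,j}+y_{t,j}).
\end{equation}

For $|y|\le\eps$, the power series of $\phi$ gives $\phi(y)\le\frac{y^2}{2(1-\eps)}\le\frac{1+2\eps}2y^2\le y^2$. Also $(1+\eps^3)(1+2\eps)\le1+3\eps$. By \eqref{eq:gate2} and \eqref{eq:small}, the first term on the right of \eqref{eq:chain} sums over $J$ to at most
\begin{equation}\label{eq:cost1}
D\lambda_k\Lambda_{b,k}+\frac{(1+3\eps)D\bar S}{2\lambda_k}.
\end{equation}
Here, by \eqref{eq:beta} and $\ln x\le x/e$,
\[
\Lambda_{b,k}\le\ln\frac2{\beta_{b,k}}\le5\ln\frac2\eps+\frac{1+\eps}2\ln\frac{S_{b-1}}{\lambda_k^2}\le\frac4\eps+\frac{1+\eps}2\ln_+\frac{S_{b-1}}{\lambda_k^2}.
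\]

Each level $j<k$ is active on a subinterval of $J$, possibly empty, and we apply \eqref{eq:gate1} there. We have $\sum_{j<k}\lambda_j=\lambda_k/\eps$ and, for $t\in J$,
\[
\sum_{j<k}\frac{\beta_{t,j}}{\lambda_j}=\frac{\beta_{t,k}}{\lambda_k}\cdot\frac1{(1+\eps)^\eps-1}\le\frac{\eps^3}{\lambda_k\,\eps\ln(1+\eps)}\le\frac{2\eps}{\lambda_k}.
\]
So the remaining terms of \eqref{eq:chain} sum over $J$ to at most
\begin{equation}\label{eq:cost2}
D\sum_{j<k}\lambda_j+D\sum_{t\in J}\bar\sigma_t^2\sum_{j<k}\frac{\beta_{t,j}}{\lambda_j}\le\frac{D\lambda_k}\eps+\frac{2\eps D\bar S}{\lambda_k}.
\end{equation}
Summing \eqref{eq:split} over $J$ and inserting \eqref{eq:cost0}, \eqref{eq:cost1} and \eqref{eq:cost2} proves the lemma.

\subsection{Proof of Theorem~\ref{thm:general}}
Choose $k$ with $\lambda\le\lambda_k<(1+\eps)\lambda$. For $j\le k$, let $J_j=\{t\in I:\min\{K_t,k\}=j\}$. Since $K_t$ is nondecreasing, the nonempty sets $J_j$ are intervals that partition $I$. Level $j$ is active throughout $J_j$. For $j<k$ this holds because $j=K_t$. For $j=k$ it holds because $k\le K_t$ and $\eps\lambda_k\ge B_s\ge B_{t-1}$. We apply Lemma~\ref{lem:level} to each $J_j$ with level $j$.

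Let $j<k$, and let $b$ be the last round of $J_j$. Level $j+1$ violates the upper bound in \eqref{eq:active} in round $b$, so $2\sqrt{S_{b-1}}<\eps\lambda_{j+1}\le2\eps\lambda_j$. The logarithmic term of Lemma~\ref{lem:level} therefore vanishes. Moreover,
\[
\sum_{t\in J_j}\bar\sigma_t^2\le S_{b-1}+B_{b-1}^2\le2\eps^2\lambda_j^2,
\]
so the second term of that lemma is at most $D\lambda_j$.

Adding the bounds for all $j\le k$, we find that $\sum_{t\in I}[\ell_t(w_t)-\ell_t(u_t)]$ is at most
\[
\frac{(1+\eps)D\lambda_k}2\ln_+\frac{S_s}{\lambda_k^2}+\frac{(1+8\eps)DS_I}{2\lambda_k}+\frac{7D}\eps\sum_{j\le k}\lambda_j+\frac{\lambda_kP}\eps+2DB_s .
\]
The theorem follows from $(1+\eps)^2\le1+8\eps$, from $\sum_{j\le k}\lambda_j=\frac{1+\eps}\eps\lambda_k\le\frac{25\lambda}{16\eps}$, and from $2B_s\le2\eps\lambda\le\lambda/\eps^2$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}
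We use the inequalities $\ln_+(x+y)\le\ln_+x+y$ and $\ln_+(xy)\le\ln_+x+\ln_+y$ for $x,y\ge0$. The following lemma chooses $\lambda$.

\begin{lemma}\label{lem:tune}
Let $X,Y\ge0$, $\Gamma>0$ and $\alpha,C\ge1$. Suppose that a number $R$ satisfies
\[
R\le\frac{\alpha D}2\Big(\lambda\ln_+\frac Y{\lambda^2}+\frac X\lambda\Big)+C\lambda(D+P)\qquad\text{for all }\lambda\ge C\Gamma .
\]
Then $R\le\alpha D\sqrt{X\ln_+(Y/X)}+3\alpha C^2\mathcal E(X,Y,\Gamma)$.
\end{lemma}

Let $N_J=\sum_{t\in J}\|g_t\|^2$. So that the proof can be reused, we rely only on the following facts, which are immediate for plain rounds. For all $t$ and all intervals $J$,
\begin{equation}\label{eq:facts}
f_t(w_t)-f_t(u_t)\le\ell_t(w_t)-\ell_t(u_t),\qquad B_t\le2G,\qquad S_J\le(1+\eps)N_J+8G^2 .
\end{equation}

Let $\lambda\ge2G/\eps$. Then $\lambda\ge B_s/\eps$ and $\delta^2+8G^2\le\lambda^2$. Hence $S_I\le(1+\eps)N_I+\lambda^2$ and $\ln_+(S_s/\lambda^2)\le\ln_+(N_{[1,s]}/\lambda^2)+2$. Put $\alpha=1+11\eps$, so that $(1+8\eps)(1+\eps)\le\alpha\le4$. Theorem~\ref{thm:general} gives
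\begin{equation}\label{eq:energy}
R_I(u)\le\frac{\alpha D}2\Big(\lambda\ln_+\frac{N_{[1,s]}}{\lambda^2}+\frac{N_I}\lambda\Big)+C_\eps\lambda(D+P).
\end{equation}
Part (i) follows from $N_I\le G^2n$, $N_{[1,s]}\le G^2s$ and Lemma~\ref{lem:tune}.

For part (ii), let $\lambda\ge4(G+HD)/\eps$, so that $\alpha HD/\lambda\le\eps$. Apply \eqref{eq:energy} to a prefix $[1,t]$ and its best fixed decision. Since $\ln_+x\le x$, we get $\Reg([1,t])\le\alpha DN_{[1,t]}/\lambda+C_\eps\lambda D$. By \eqref{eq:self},
\[
N_{[1,t]}\le2H\big(L_1^t+\Reg([1,t])\big)\le2HL_1^t+2\eps N_{[1,t]}+C_\eps\lambda^2 .
\]
As $2\eps\le1/2$, it follows that for every $t$,
\begin{equation}\label{eq:prefix}
N_{[1,t]}\le4HL_1^t+C_\eps\lambda^2 .
\end{equation}
In particular, $\ln_+(N_{[1,s]}/\lambda^2)\le\ln_+(2HL_1^s/\lambda^2)+C_\eps$.

We may assume $R_I(u)>0$. By \eqref{eq:self} again, $N_I\le2HL_I(u)+2HR_I(u)$. Substituting both estimates into \eqref{eq:energy} yields
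\[
(1-\eps)R_I(u)\le\frac{\alpha D}2\Big(\lambda\ln_+\frac{2HL_1^s}{\lambda^2}+\frac{2HL_I(u)}\lambda\Big)+C_\eps\lambda(D+P).
\]
Since $\alpha/(1-\eps)\le1+16\eps$, Lemma~\ref{lem:tune} proves (ii). The last claim of the theorem is the case of the best fixed decision on $[r,s]$, for which $P=0$ and $L_I(u)=L_r^s\le L_1^s$.

\subsection{Proof of Theorem~\ref{thm:variation}}
Every round has $\sigma_t\le2G$. The counter increases only from negative values and decreases only from nonnegative ones, so $|Z_t|\le4G^2$ for all $t$. Split $S_J=S_J^{\rm pl}+S_J^{\rm op}$ according to plain and optimistic rounds. The change of the counter over $J$ is $S_J^{\rm op}-\eps S_J^{\rm pl}$, and its absolute value is at most $8G^2$. Therefore
\begin{equation}\label{eq:both}
S_J\le(1+\eps)S_J^{\rm pl}+8G^2\qquad\text{and}\qquad S_J\le\frac2\eps\big(S_J^{\rm op}+4G^2\big).
\end{equation}
As $S_J^{\rm pl}\le N_J$, all of \eqref{eq:facts} holds. Section~\ref{sec:proofmain} thus applies unchanged, including \eqref{eq:prefix}.

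For part (i), let $d_t=\|g_t-\nabla f_t(u_t)\|$. For $r<t\le s$,
\[
\|g_t-g_{t-1}\|\le d_t+\|\nabla f_t(u_t)-\nabla f_{t-1}(u_t)\|+H\|u_t-u_{t-1}\|+d_{t-1}.
\]
Square and sum, using $\|u_t-u_{t-1}\|\le D$ and $\sigma_r\le2G$. This gives $S_I^{\rm op}\le4G^2+4V_r^s+4H^2DP+8\sum_{t\in I}d_t^2$, and so, by \eqref{eq:both},
\begin{equation}\label{eq:SI}
S_I\le\frac{16}\eps\Big(G^2+V_r^s+H^2DP+\sum_{t\in I}d_t^2\Big).
\end{equation}
Let $\lambda\ge96(G+HD)/\eps$. Here $\ell_t=\langle g_t,\cdot\rangle$ in every round, and $\ln_+(S_s/\lambda^2)\le\ln_+(S_{r-1}/\lambda^2)+S_I/\lambda^2$. Theorem~\ref{thm:general} and \eqref{eq:bregman} give
\[
R_I(u)\le\frac{3D\lambda}2\ln_+\frac{S_{r-1}}{\lambda^2}+\frac{3DS_I}\lambda+C_\eps\lambda(D+P)-\frac1{2H}\sum_{t\in I}d_t^2 .
\]
Insert \eqref{eq:SI}. The terms in $d_t^2$ have a nonpositive total, because $48D/(\eps\lambda)\le1/(2H)$. Also $D(G^2+H^2DP)/\lambda\le\lambda(D+P)$. Finally, \eqref{eq:facts}, \eqref{eq:prefix} and $N_{[1,r-1]}\le G^2(r-1)$ give $S_{r-1}\le4Y+C_\eps\lambda^2$. We arrive at
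\[
R_I(u)\le\frac{3D\lambda}2\ln_+\frac Y{\lambda^2}+\frac{48DV_r^s}{\eps\lambda}+C_\eps\lambda(D+P),
\]
and Lemma~\ref{lem:tune} with $\alpha=96/\eps$ proves (i).

For part (ii), $S_{[a,b]}^{\rm op}\le V_a^b+4G^2$ on every interval. By \eqref{eq:both}, for $\lambda\ge2G/\eps$ we have $S_I\le\frac2\eps V_r^s+C_\eps\lambda^2$ and $S_s\le\frac2\eps V_1^s+C_\eps\lambda^2$. Substitute these into Theorem~\ref{thm:general} and apply Lemma~\ref{lem:tune} with $\alpha=6/\eps$.

\subsection{Proof of Theorem~\ref{thm:lower}}
A randomized algorithm can be replaced by the deterministic one that plays its mean decision. By convexity, this does not increase the expected loss in any round. So we assume that the algorithm is deterministic, and write $z_t=z(w_t)\in[0,1]$.

For part (i), we change the distribution of the losses on one window. \citet{Agg26} uses this device too, and here we track its exact constant. Up to additive constants, the two functions of $\mathcal F_{\rm lin}$ equal $GDyz$ on $\W$, with $y\in\{-1,1\}$. Set
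\[
\nu=\frac1{\sqrt n},\qquad a=\Big(1-\frac\eta2\Big)\sqrt{\frac{2\kappa}n},\qquad\xi=a-\nu .
\]
The conditions on $\kappa$ give $a^2\le\eta/2$ and $\xi\ge(1-3\eta/4)\sqrt{2\kappa/n}>0$.

Under a distribution $\mathbb P$, let the signs $y_t$ be independent with mean $\nu$. The decision $z_t$ is independent of $y_t$, so comparison with $w^0$ gives $\nu\sum_{t\le T}\E_{\mathbb P}z_t\le\rho$. There are $\lfloor T/n\rfloor\ge T/(2n)$ disjoint intervals of length $n$. On one of them, say $J$, the average $\bar z=\frac1n\sum_{t\in J}z_t$ satisfies
\[
\E_{\mathbb P}\bar z\le\frac{2\rho}{\nu T}=2e^{-\kappa}.
\]

Let $\mathbb Q$ be the same product distribution, except that the signs in $J$ have mean $-\xi$. The log-likelihood ratio is
\[
\zeta=\ln\frac{d\mathbb Q}{d\mathbb P}=\sum_{t\in J}\ln\frac{1-\xi y_t}{1+\nu y_t}.
\]
Let $\chi(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)$. On $[-\xi,\nu]$ we have $\chi''(x)=1/(1-x^2)\le1/(1-\eta/2)$. Under $\mathbb Q$, each summand of $\zeta$ has mean
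\[
\chi(-\xi)-\chi(\nu)+a\chi'(\nu)\le\frac{a^2}{2(1-\eta/2)},
\]
and its two values differ by $2(\chi'(\nu)-\chi'(-\xi))\le2a/(1-\eta/2)$. Hence $\E_{\mathbb Q}\zeta\le(1-\eta/2)\kappa$ and $\mathrm{Var}_{\mathbb Q}\,\zeta\le2\kappa$.

Split according to whether $\zeta\le(1-\eta/4)\kappa$. Chebyshev's inequality gives
\[
\E_{\mathbb Q}\bar z\le e^{(1-\eta/4)\kappa}\,\E_{\mathbb P}\bar z+\frac{2\kappa}{(\eta\kappa/4)^2}\le2e^{-\eta\kappa/4}+\frac{32}{\eta^2\kappa}\le\frac{40}{\eta^2\kappa}\le\frac\eta4 .
\]
Comparison with $w^1$ on $J$ now yields
\[
\E_{\mathbb Q}\Reg(J)\ge GD\,\E_{\mathbb Q}\sum_{t\in J}y_t(z_t-1)=GD\,\xi n(1-\E_{\mathbb Q}\bar z)\ge(1-\eta)GD\sqrt{2n\kappa}.
\]
Some sequence has regret at least this expectation, which proves (i).

For part (ii), let $f_t=M(z-y_t)^2$ with independent fair bits $y_t\in\{0,1\}$. Comparison with $(w^0+w^1)/2$ gives $\sum_{t\le T}\E(z_t-\frac12)^2\le\rho$. Let $n=\lfloor\log_2(T/(32\rho))\rfloor$, so that $1\le n\le T$. As before, some interval $J$ of length $n$ has $\E\sum_{t\in J}(z_t-\frac12)^2\le2n\rho/T$. The event that $y_t=1$ throughout $J$ has probability $2^{-n}$, so it contains a sequence with
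\[
\sum_{t\in J}\Big(z_t-\frac12\Big)^2\le\frac{2^{n+1}n\rho}T\le\frac n{16}.
\]
For this sequence, the minimal loss and the variation on $J$ are both zero. By the triangle inequality in $\R^n$, the learner loses at least $M(\sqrt n/2-\sqrt n/4)^2=Mn/16$ on $J$.

\subsection{Proof of Corollary~\ref{cor:opt}}
In part (i), implicit constants depend on $G,H,D,A$, and $Y$ is large. In both families, a round adds at most $b=\max\{G^2/(2H)+GD,\,4G^2\}$ to the loss and to the variation. Let $T=\lfloor Y/b\rfloor$, $n=\lfloor X/b\rfloor$ and $\rho=A'\sqrt T$, where $A'=\max\{1,A/M\}$. Both hypotheses on static regret in Theorem~\ref{thm:lower} then hold, and its part (ii) gives an admissible instance with regret $\Omega(\ln Y)$.

It remains to find an instance with regret $\Omega(\sqrt{X\ln(eY/X)})$, since we can then take the better of the two. Let $\kappa=\frac12\ln(T/(A'^2n))$ when $n\ge1$. There are three cases.
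\begin{itemize}
\item If $n\le4\ln T$, then $X=O(\ln Y)$. Since $X\ln(eY/X)$ increases on $[0,Y]$, the target is $O(\ln Y)$, and the instance above suffices.
\item If $n>4\ln T$ and $\kappa\ge1280$, then $\kappa\le n/8$ and $\kappa=\Omega(\ln(eY/X))$. Theorem~\ref{thm:lower}(i) with $\eta=1/2$ gives the instance.
\item If $n>4\ln T$ and $\kappa<1280$, then $Y/X=O(1)$. Independent fair signs in $\mathcal F_{\rm lin}$ give expected regret $\frac{GD}2\E|\sum_{t\le n}y_t|=\Omega(\sqrt X)$ on $[1,n]$, by Khintchine's inequality.
\end{itemize}

For part (ii), suppose an algorithm satisfies one of the modified bounds. On $[1,T]$ the first term of that bound vanishes, so its static regret on $\mathcal F_{\rm lin}$ is $O(\sqrt T)$. Take $n=\lceil\sqrt T\rceil$ and let $T\to\infty$. Theorem~\ref{thm:lower}(i) eventually applies for every fixed $\eta$. It gives an interval $[r,s]$ of length $n$ with regret at least $(1-o(1))GD\sqrt{n\ln(T/n)}$.

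On that interval, the modified Theorem~\ref{thm:main}(i) gives at most $(c'+o(1))GD\sqrt{n\ln(T/n)}$, a contradiction. For the other bound, the values of $\mathcal F_{\rm lin}$ on $\W$ lie between $G^2/(2H)$ and $G^2/(2H)+GD$. Hence $2HL_r^s\le(1+2HD/G)G^2n$ and $L_1^s/L_r^s=O(T/n)$. The modified Theorem~\ref{thm:main}(ii) then gives at most $(c'\sqrt{1+2HD/G}+o(1))GD\sqrt{n\ln(T/n)}$, again a contradiction.

\section{Conclusion and Future Work}
Among algorithms with $O(\sqrt T)$ static regret, the optimal adaptive regret of convex and smooth functions is of order $\sqrt{L_r^s\log(L_1^s/L_r^s)}+\log L_1^s$. Cascade attains it with one gradient per round, and its leading constant is arbitrarily close to the best universal one. The same order is optimal with gradient variation in place of loss, and a single algorithm attains both rates.

Our optimal variation bound uses proximal steps on the previous function. With one gradient per round, the logarithm contains the past loss or the elapsed time instead of $V_1^s$, and we do not know whether this can be avoided. The sharp constant for gradient variation is also open.

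\begin{thebibliography}{99}
\bibitem[Aggarwal(2026)]{Agg26} V. Aggarwal. Parameter-free interval-dynamic regret under heavy-tailed noise. arXiv:2610.02258, 2026.
\bibitem[Cesa-Bianchi et al.(2007)]{CMS07} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
\bibitem[Chiang et al.(2012)]{Chi12} C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. In \emph{COLT}, 2012.
\bibitem[Cutkosky(2019)]{Cut19} A. Cutkosky. Artificial constraints and hints for unbounded online learning. In \emph{COLT}, 2019.
\bibitem[Cutkosky(2020)]{Cut20} A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. In \emph{ICML}, 2020.
\bibitem[Daniely et al.(2015)]{DGS15} A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. In \emph{ICML}, 2015.
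\bibitem[Daniely and Mansour(2019)]{DM19} A. Daniely and Y. Mansour. Competitive ratio vs regret minimization: achieving the best of both worlds. In \emph{ALT}, 2019.
\bibitem[Even-Dar et al.(2007)]{EKMW07} E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs.\ regret to the average. In \emph{COLT}, 2007.
\bibitem[Hazan and Seshadhri(2007)]{HS07} E. Hazan and C. Seshadhri. Adaptive algorithms for online decision problems. ECCC TR07-088, 2007.
\bibitem[Herbster and Warmuth(1998)]{HW98} M. Herbster and M. K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.
\bibitem[Jacobsen et al.(2026)]{JEQZ26} A. Jacobsen, E. Esposito, H. Qiu, and M. Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.
\bibitem[Jun et al.(2017)]{JOWW17} K.-S. Jun, F. Orabona, S. Wright, and R. Willett. Online learning for changing environments using coin betting. \emph{Electronic Journal of Statistics}, 11, 2017.
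\bibitem[Kapralov and Panigrahy(2011)]{KP11} M. Kapralov and R. Panigrahy. Prediction strategies without loss. In \emph{NIPS}, 2011.
\bibitem[Nesterov(2004)]{Nes04} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Rakhlin and Sridharan(2013)]{RS13} A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In \emph{COLT}, 2013.
\bibitem[Sani et al.(2014)]{SNL14} A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. In \emph{NIPS}, 2014.
\bibitem[Srebro et al.(2010)]{SST10} N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In \emph{NIPS}, 2010.
\bibitem[Wei et al.(2016)]{WHL16} C.-Y. Wei, Y.-T. Hong, and C.-J. Lu. Tracking the best expert in non-stationary stochastic environments. In \emph{NIPS}, 2016.
\bibitem[Xie et al.(2024)]{XZZ24} Y.-F. Xie, P. Zhao, and Z.-H. Zhou. Gradient-variation online learning under generalized smoothness. In \emph{NeurIPS}, 2024.
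\bibitem[Xie et al.(2026)]{XWZZ26} Y.-F. Xie, S. Wang, P. Zhao, and Z.-H. Zhou. Online learning with gradient-variation interval regret. arXiv:2606.03831, 2026.
\bibitem[Yan et al.(2024)]{YZZ24} Y.-H. Yan, P. Zhao, and Z.-H. Zhou. A simple and optimal approach for universal online learning with gradient variations. In \emph{NeurIPS}, 2024.
\bibitem[Zhang et al.(2019)]{ZLZ19} L. Zhang, T.-Y. Liu, and Z.-H. Zhou. Adaptive regret of convex and smooth functions. In \emph{ICML}, 2019.
\bibitem[Zhang et al.(2020)]{ZLY20} L. Zhang, S. Lu, and T. Yang. Minimizing dynamic regret and adaptive regret simultaneously. In \emph{AISTATS}, 2020.
\bibitem[Zhang et al.(2022)]{ZJYY22} L. Zhang, W. Jiang, J. Yi, and T. Yang. Smoothed online convex optimization based on discounted-normal-predictor. arXiv:2205.00741, 2022.
\bibitem[Zhao et al.(2022)]{ZXZZ22} P. Zhao, Y.-F. Xie, L. Zhang, and Z.-H. Zhou. Efficient methods for non-stationary online learning. In \emph{NeurIPS}, 2022.
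\bibitem[Zinkevich(2003)]{Zin03} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:expert}}
Write $\hat h_t=\nabla h_t(\hat w_t)$. The optimality conditions of the two steps in \eqref{eq:expert}, followed by Young's inequality, give
\begin{align*}
2\gamma\langle\hat h_t,\hat w_t-v_{t+1}\rangle&\le\|v_t-v_{t+1}\|^2-\|v_t-\hat w_t\|^2-\|\hat w_t-v_{t+1}\|^2,\\
2\gamma\langle\hat g_t,v_{t+1}-u_t\rangle&\le\|v_t-u_t\|^2-\|v_{t+1}-u_t\|^2-\|v_t-v_{t+1}\|^2,\\
2\gamma\langle\hat g_t-\hat h_t,\hat w_t-v_{t+1}\rangle&\le\gamma^2\|\hat g_t-\hat h_t\|^2+\|\hat w_t-v_{t+1}\|^2 .
\end{align*}
Adding them, we get
\[
2\gamma\langle\hat g_t,\hat w_t-u_t\rangle\le\|v_t-u_t\|^2-\|v_{t+1}-u_t\|^2+\gamma^2\|\hat g_t-\hat h_t\|^2 .
\]
Sum over $J$ and use $\|v_t-u_t\|^2-\|v_t-u_{t-1}\|^2\le2D\|u_t-u_{t-1}\|$.

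\section{Proof of Lemma~\ref{lem:tune}}
Let $A=2C(D+P)/D\ge1$ and $\mu=C\Gamma$. The hypothesis implies $R\le\frac{\alpha D}2F(\lambda)$ for all $\lambda\ge\mu$, where
\[
F(\lambda)=\lambda\Big(A+\ln_+\frac Y{\lambda^2}\Big)+\frac X\lambda .
\]
We claim that
\[
\inf_{\lambda\ge\mu}F(\lambda)\le2\sqrt{X\ln_+(Y/X)}+3\sqrt{AX}+\mu\Big(A+\ln_+\frac Y{\mu^2}\Big).
\]
For $X=0$, take $\lambda=\mu$. Otherwise let $\kappa=\ln_+(Y/X)$ and $\lambda^*=\sqrt{X/(\kappa+A)}$. If $\lambda^*<\mu$, take $\lambda=\mu$ and use $X/\mu\le\sqrt{X(\kappa+A)}$. If $\lambda^*\ge\mu$, take $\lambda=\lambda^*$. Then $\ln_+(Y/\lambda^2)\le\kappa+\ln(\kappa+A)\le\kappa+\sqrt{\kappa+A}$, so
\[
F(\lambda^*)\le2\sqrt{X(\kappa+A)}+\sqrt X\le2\sqrt{X\kappa}+3\sqrt{AX}.
\]
This proves the claim. Multiplying it by $\alpha D/2$ and substituting $A$ and $\mu$ gives the lemma.

\end{document}
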